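# Quantum Steering with Few Outcomes: Exact Thresholds from Projection-Based Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an entangled state exhibits steering depends on how many outcomes the available measurements have. In 2020, Nguyen and Gühne conjectured closed formulas for the two-outcome steering thresholds of Werner and isotropic states, and checked them numerically in dimensions $d\le 10^5$. We settle this conjecture by proving the Werner formula for every $d$ and the isotropic formula for every $d>10^5$. We then determine the threshold of Werner states for $k$ outcomes. The result holds for projective measurements whenever $2\le k\le d$, and for arbitrary measurements whenever $d\ge\min\{6k,k+400\}$. The threshold strictly decreases with $k$. Consequently, for every $k\ge2$, some Werner state is steerable with $k+1$ outcomes but not with $k$. Our proofs adapt a classifier from the theory of random quadratic features, which labels a Gaussian vector by comparing its projections onto two subspaces.

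## 1 Introduction

Quantum steering is the ability of one party, Alice, to prepare ensembles for a distant party, Bob, that no fixed collection of local states can explain [WJD07, UCNG20]. Its standard test cases are the Werner and isotropic states. Even for these families, little is known about the noise that steering tolerates when Alice's devices have a limited number of outcomes. We first review the existing results, and return to them in Section 5.

**Projective measurements.** Werner [Wer89] constructed a local model for all projective measurements. Wiseman, Jones and Doherty [WJD07] showed that it gives the exact projective steering threshold $1-1/d$, and they also found the threshold for isotropic states.

**General measurements.** Barrett [Bar02] gave the first model for all positive operator-valued measures (POVMs). The exact Werner threshold is again $1-1/d$. This was proved for qubits in [ZC23, Ren23], and recently in all dimensions by Zhang and Chen [ZC26]. These results determine the threshold when at least $d$ outcomes are allowed.

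**Measurements with few outcomes.** Nguyen and Gühne [NG20] showed that three outcomes can reveal steering where two cannot. They reduced the two-outcome threshold to a minimum over the rank of a projection, and conjectured that rank one always attains it. To our knowledge, no exact threshold was known for $3\le k<d$ outcomes.

### 1.1 Our Contributions

We settle the conjecture of [NG20] and extend its Werner part to more outcomes. In the ranges stated in Theorem 3.2, we show that

> *the best $k$-outcome measurement for steering a Werner state resolves $k-1$ orthogonal directions and merges all the others.*

Our starting point is the work of Xu, Yaras, Wang and Qu [XYWQ25] on separating subspaces with random quadratic features. They label each Gaussian weight vector by comparing its projections onto two subspaces. They then control the conditional second moments using principal angles. A local hidden state model is also a labeling of a Gaussian vector, but its conditional second moments are prescribed exactly. We develop versions of their classifier that meet such exact constraints.

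### 1.2 Notation and Paper Organization

**Notation.** We write $g$ for a standard complex Gaussian vector in $\mathbb C^d$, so $\mathbb E gg^*=I$. For a unit vector $u$, let $g_u=(I-uu^*)g$. The variable $|u^*g|^2$ is exponential with mean one and independent of $g_u$. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$, and $\|\cdot\|_1$ is the trace norm. For a random Hermitian matrix $X$, the relation $X\prec gg^*$ means that $\mathbb EF(X)\le\mathbb EF(gg^*)$ for every convex Lipschitz $F$.

**Organization.** Section 2 sets up the problem. Section 3 states the results and sketches the proofs, and Section 4 gives examples. Sections 5 and 6 discuss related and future work. Complete proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 States and Measurements

A $k$-outcome POVM is a tuple of matrices $M_1,\dots,M_k\succeq0$ with sum $I$. It is *projective* if every $M_a$ is a projection. Zero effects are allowed.

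Let $\mathbb F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$, and let $\phi=d^{-1/2}\sum_i e_i\otimes e_i$. The Werner and isotropic states of visibility $\eta\in[0,1]$ are

$$W^d_\eta=\eta\,\frac{I-\mathbb F}{d(d-1)}+(1-\eta)\frac I{d^2},\qquad S^d_\eta=\eta\,\phi\phi^*+(1-\eta)\frac I{d^2}.$$

**Definition 2.1 (Steering thresholds).** A state $\varrho$ is *unsteerable* for a class of measurements if there is a probability measure $\mu$ on unit vectors with the following property. Every $M$ in the class admits functions $f_a\ge0$ with $\sum_af_a=1$ and

$$\operatorname{tr}_A[(M_a\otimes I)\varrho]=\int f_a(\psi)\,\psi\psi^*\,d\mu(\psi).$$

We write $R_k(W^d)$ and $R_k(S^d)$ for the largest visibilities at which the two families are unsteerable for all $k$-outcome POVMs. We write $R_k^{\rm proj}$ when only projective measurements are allowed.

### 2.2 Steering via Classification of a Gaussian Vector

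Define

$$T_c(M)=(1+c)\frac{\operatorname{tr}M}{d}\,I-cM .$$

For $W_\eta^d$, Bob's unnormalized conditional state is $T_c(M_a)/d$ with $c=\eta/(d-1)$. For $S_\eta^d$, it is $T_c(M_a^\top)/d$ with $c=-\eta$.

A *classifier* is a family of measurable functions $f_a(g)\ge0$ with sum one. We call $M$ *$c$-simulable* if some classifier satisfies

$$\mathbb Ef_a=\operatorname{tr}M_a/d,\qquad \mathbb E[f_a\,gg^*]=T_c(M_a)\qquad\text{for all }a. \tag{1}$$

For these states and measurement classes, unitary averaging allows $\mu$ to be taken uniform [WJD07, NMVJ18, NG20]. Hence the state is unsteerable exactly when every measurement in the class is $c$-simulable. To pass from (1) to the sphere, replace $f_a$ by $\mathbb E[f_a\|g\|^2\mid g/\|g\|]/d$.

Simulability is preserved by unitary conjugation, by merging outcomes, by mixing measurements, and by moving $c$ toward zero.

**Problem 1.** For which $c$ is every $k$-outcome measurement $c$-simulable? For $k=2$, is a rank-one projection always the hardest case, as conjectured in [NG20]?

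## 3 Theoretical Results

### 3.1 Main Results: $k=2$ Outcomes

**Theorem 3.1 (Two-outcome thresholds).** *For every $d\ge2$,*

$$R_2(W^d)=(d-1)^2\left[1-(1-1/d)^{1/(d-1)}\right].$$

*For every $d>10^5$,*

$$R_2(S^d)=1-d^{-1/(d-1)}.$$

These are the conjectured formulas (6) and (7) of [NG20]. For isotropic states with $d\le10^5$, the formula rests on the numerical evaluation in that paper, which we do not repeat. None of our proofs uses that evaluation.

### 3.2 Extension to $k>2$ Outcomes

For $1\le j\le d-1$, let $c_j$ be the unique solution in $[\frac1d,\frac1{d-1})$ of

$$(1-jc)^{j-1}\Big(1-\frac{j(1+c)}d\Big)^{d-j}=\Big(1-\frac jd\Big)^d. \tag{2}$$

Existence and uniqueness are shown in Appendix B.1. Set $\eta_{d,k}=(d-1)c_{k-1}$.

**Theorem 3.2 ($k$-outcome thresholds of Werner states).** *Let $2\le k\le d$.*

1. *$R_k^{\rm proj}(W^d)=\eta_{d,k}$, and this value is attained by the projective measurements with ranks $(1,\dots,1,d-k+1)$.*
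2. *$\eta_{d,2}>\eta_{d,3}>\dots>\eta_{d,d}=1-1/d$.*
3. *If $d\ge\min\{6k,k+400\}$, then $R_k(W^d)=\eta_{d,k}$.*

**Corollary 3.3 (Every additional outcome helps).** *Let $k\ge2$, $d\ge\min\{6k,k+400\}$ and $\eta_{d,k+1}<\eta\le\eta_{d,k}$. Then $W^d_\eta$ is steerable by projective measurements with $k+1$ outcomes, but unsteerable for all POVMs with $k$ outcomes.*

**Scope.** For POVMs with $3\le k<d<\min\{6k,k+400\}$, we obtain only $1-1/d\le R_k(W^d)\le\eta_{d,k}$. This leaves fewer than 400 values of $k$ undetermined in any dimension.

### 3.3 Proof Sketches

**Proof sketch for Theorem 3.2.** We compare $gg^*$ in convex order with a Gaussian vector confined to a hyperplane $u^\perp$, plus a positive shift. We assign the label $u$ when the shift is below a weighted sum of two squared projections. Equation (2) makes the conditional second moment exactly correct. For orthogonal directions, this is a comparison of quadratic scores, and those scores certify its optimality.

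A general effect splits into a rank-one part and a combination of rank-two projections. The rule above handles the rank-one parts. We divide the unassigned probability among the rank-two parts by comparing projections in the principal planes of two subspaces. This produces $5/4$ times the displacement that the hyperplane step alone would give, and the surplus absorbs the error terms.

**Proof sketch for Theorem 3.1.** Two-outcome POVMs are mixtures of projective ones, so the Werner formula follows from Theorem 3.2. For isotropic states, the conditional moment of the projection classifier solves a differential equation. An explicit subsolution shows that every rank $2\le r\le d/2$ is strictly easier to simulate than rank one.

## 4 Numerical Examples

**A small dimension.** For $d=4$, the projective thresholds for $k=2,3,4$ are approximately $0.8230$, $0.8016$ and $0.7500$. The middle value is $\frac32(1-x)$, where $x(1+x)^2=1$.

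**Large dimensions.** Let $k/d\to p\in(0,1)$ and put $y=d(1-\eta_{d,k})\in(0,1]$. Taking logarithms in (2) gives $\frac{p^2}{1-p}(1-y)+p=-\log(1-p)+o(1)$. Therefore

$$d\,\big(1-R_k(W^d)\big)\longrightarrow\frac{p+(1-p)\log(1-p)}{p^2}.$$

The limit increases from $1/2$ to $1$ as $p$ goes from $0$ to $1$. At $p=1/2$ it is about $0.614$.

## 5 Related Works

**Projection-based classifiers.** The comparison of two nonorthogonal subspaces in Lemma A.3 is modeled on [XYWQ25]. The moments of their rule depend nonlinearly on the principal angles. We randomize the comparison to obtain an exactly linear dependence on the two projections. For an orthonormal basis, selecting the smallest projection is Werner's rule [Wer89].

**Local hidden state models.** Assigning some probability first and redistributing the rest goes back to Barrett [Bar02]. Lemma A.1 is the standard duality between convex order and randomized decisions [Bla53]; see [NMVJ18] for its steering form. Zhang and Chen [ZC26] also use a Gaussian hidden variable. The case $N=I$ of (4) below recovers their theorem, and we claim no novelty for that case.

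**Restricting the number of outcomes.** Kleinmann and Cabello [KC16] separate correlations by the number of outcomes needed to produce them. Corollary 3.3, like the qutrit example of [NG20] that it extends, concerns all measurements on one fixed state.

## 6 Conclusion

We treated local hidden state models as classifiers of a Gaussian vector. This settled the two-outcome conjecture of Nguyen and Gühne and gave exact $k$-outcome thresholds for Werner states.

**Future work.** We expect that the dimension condition in Theorem 3.2(3) can be removed. Our arguments do not determine the isotropic thresholds for $k\ge3$.

## A Supporting Results

### A.1 From Convex Order to Classifiers

**Lemma A.1.** *Let $X\prec gg^*$, and let $A$ be a finitely valued label on the same probability space as $X$. Then some classifier satisfies $\mathbb Ef_a=\mathbb P(A=a)$ and $\mathbb E[f_agg^*]=\mathbb E[X;A=a]$ for all $a$.*

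*Proof.* The tuples $(\mathbb Ef_a,\mathbb E[f_agg^*])_a$ form a compact convex set, since the classifiers form a weak-$*$ compact convex set. Its support function at $(s_a,Z_a)_a$ is $\mathbb EF(gg^*)$, where $F(Y)=\max_a(s_a+\operatorname{tr}Z_aY)$. The desired tuple pairs with $(s_a,Z_a)_a$ to give

$$\mathbb E[s_A+\operatorname{tr}Z_AX]\le\mathbb EF(X)\le\mathbb EF(gg^*).$$

It therefore belongs to the set. ∎

### A.2 Comparison with Gaussian Vectors on Hyperplanes

**Lemma A.2.** *Let $N=\sum_um_uuu^*$ be a finite sum over unit vectors with $m_u>0$, and let $j=\sum_um_u$. Let $\ell(g)=\ell_0+g^*Kg$, where $\ell_0\ge0$, $K\succeq0$, and $Ku=\nu u$ for every $u$ in the sum. For every convex Lipschitz $F$,*

$$\mathbb EF(gg^*)\ge\sum_um_u\,\mathbb E\!\int_0^{\ell(g_u)}\!e^{-j\tau}F(g_ug_u^*+\tau N)\,d\tau+(1+j\nu)\,\mathbb E\big[e^{-j\ell(g)}F(gg^*+\ell(g)N)\big]. \tag{3}$$

*In particular, draw $u$ with probability $m_u/j$, and let $\tau$ be exponential with mean $1/j$, with $g,u,\tau$ independent. Then*

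$$g_ug_u^*+\tau N\prec gg^*. \tag{4}$$

*Proof.* By convolution, we may assume that $F$ is smooth with bounded gradient. Let $F_t$ and $G_t$ be the value and gradient of $F$ at $gg^*+t\ell(g)N$. Put $\Phi(t)=(1+j\nu t)\mathbb E[e^{-jt\ell}F_t]$. Then

$$\Phi'(t)=\mathbb E\,e^{-jt\ell}\big[j\nu F_t+(1+j\nu t)\,\ell\,(\langle G_t,N\rangle-jF_t)\big].$$

Fix $u$ and write $g=\sqrt s\,\zeta u+g_u$, where $s$ is exponential and $\zeta$ is a uniform phase. With $D=\zeta ug_u^*+\bar\zeta g_uu^*$,

$$gg^*=s\,uu^*+g_ug_u^*+\sqrt s\,D,\qquad \ell(g)=\ell(g_u)+\nu s.$$

Changing $\zeta$ to $-\zeta$ changes only the sign of $D$. Since the gradient of a convex function is monotone, the average of $\langle G_t,D\rangle$ over these two signs is nonnegative.

Apply the identity $-h(0)=\mathbb E[h'(s)-h(s)]$ to $h=\ell e^{-jt\ell}F_t$. The factor $s^{-1/2}$ in $h'$ is integrable. Dropping the nonnegative term containing $D$ gives

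$$-\mathbb E\,h(0)\ge\mathbb E\,e^{-jt\ell}\big[\nu F_t-(1+j\nu t)\ell F_t+\ell\langle G_t,uu^*+t\nu N\rangle\big].$$

Multiply by $m_u$ and sum over $u$. The right side becomes $\Phi'(t)$, so

$$\Phi'(t)\le-\sum_um_u\,\mathbb E\big[\ell(g_u)e^{-jt\ell(g_u)}F(g_ug_u^*+t\ell(g_u)N)\big].$$

Integrating over $t\in[0,1]$ proves (3). Taking $K=0$ and $\ell_0\to\infty$ proves (4). ∎

### A.3 Classifiers with Prescribed Second Moments

Fix probabilities $\omega_a$, and let a bar denote the $\omega$-average. Call a family of Hermitian matrices $(H_a)$ *feasible* if some classifier satisfies

$$\mathbb Ef_a=\omega_a,\qquad\mathbb E[f_agg^*]=\omega_a(I+H_a).$$

The feasible families form a convex set containing zero.

**Lemma A.3.** *If $\rho_a\preceq I/2$ are density matrices, then $H_a=-\frac54(\rho_a-\bar\rho)$ is feasible.*

*Proof.* Each $2\rho_a$ is a finite convex combination of rank-two projections. By splitting labels and later merging them, we may assume $\rho_a=\Pi_a/2$ with $\Pi_a$ such a projection. We may also work in $\mathbb C^{d+2}$ and later average over the two extra coordinates.

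For each unordered pair $\{a,b\}$, choose principal bases $u_1,u_2$ of $\operatorname{ran}\Pi_a$ and $v_1,v_2$ of $\operatorname{ran}\Pi_b$. These are orthonormal bases with $u_1\perp v_2$ and $u_2\perp v_1$. Choose mutually orthogonal two-dimensional planes containing $\{u_1,v_1\}$ and $\{u_2,v_2\}$, using the extra coordinates if needed. Let $S_1,S_2$ be the projections onto them.

On the $i$th plane, $D_i=u_iu_i^*-v_iv_i^*$ has eigenvalues $\pm\sin\theta_i$, where $\theta_i$ is the principal angle. Also $D_1+D_2=\Pi_a-\Pi_b$.

Draw $a,b$ independently from $\omega$. Draw $i\in\{1,2\}$ uniformly, and let $i'$ be the other index. Since $\mathbb Eu_iu_i^*=\bar\rho$, (4) gives

$$X=g_{u_i}g_{u_i}^*+\tau\bar\rho\prec gg^*,$$

where $\tau$ is exponential with mean one.

Let $v$ be a unit vector in the $i$th plane orthogonal to $u_i$. Order an eigenbasis $(y_+,y_-)$ of $D_{i'}$ in its plane at random, so that $\mathbb E[y_+y_+^*-y_-y_-^*]=D_{i'}$. Output $b$ on the event

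$$E=\big\{|y_+^*g|^2>|y_-^*g|^2+|v^*g|^2\big\},$$

and output $a$ otherwise.

The three squared projections are independent exponentials. Thus $\mathbb P(E)=1/4$, and their expectations restricted to $E$ are $1/2$, $1/8$ and $1/8$. Off-diagonal moments vanish by phase symmetry. Therefore

$$\mathbb E[X\mathbf 1_E\mid a,b,i]=\tfrac5{16}S_{i'}+\tfrac3{16}D_{i'}+\tfrac18(S_i-u_iu_i^*)+\tfrac14(I-S_1-S_2+\bar\rho).$$

Let $B_{ab}$ be the average of this matrix over $i$. Up to terms symmetric in $a$ and $b$, it equals $\frac3{32}(\Pi_a-\Pi_b)-\frac1{16}\Pi_a$. Hence $B_{ab}-B_{ba}=\frac14(\rho_a-\rho_b)$.

The output is $a$ with probability $\omega_a$, and

$$\mathbb E[X;\text{output }a]=\omega_a\Big[I-\rho_a+\bar\rho-\sum_b\omega_b(B_{ab}-B_{ba})\Big]=\omega_a\big[I-\tfrac54(\rho_a-\bar\rho)\big].$$

Lemma A.1 completes the proof. ∎

**Lemma A.4.** *If $Q_a$ are Hermitian and $\|Q_a\|_1\le1$, then $H_a=\frac13(Q_a-\bar Q)$ is feasible.*

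*Proof.* The function $s_u=\operatorname{sign}(|u^*g|^2-\log2)$ has mean zero and satisfies $\mathbb E[s_ugg^*]=(\log2)uu^*$. Since $\|Q_a-Q_b\|_1/3<\log2$, spectral decomposition gives mean-zero functions $s_{ab}=-s_{ba}$ with values in $[-1,1]$ and $\mathbb E[s_{ab}gg^*]=(Q_a-Q_b)/3$. Take $f_a=\omega_a(1+\sum_b\omega_bs_{ab})$. ∎

### A.4 Completing a Partial Classifier

Split a POVM into positive semidefinite parts $M_a=M_a^\circ+M_a^\star$. Define

$$n=\sum_a\operatorname{tr}M_a^\star,\qquad\omega_a=\frac{\operatorname{tr}M_a^\star}{n},\qquad\rho_a=\frac{M_a^\star}{\operatorname{tr}M_a^\star},$$

omitting indices with $M_a^\star=0$.

**Lemma A.5.** *Let $c>0$, and let $X\prec gg^*$ carry a label in $\{1,\dots,k,\star\}$. Suppose label $a$ has probability $\operatorname{tr}M^\circ_a/d$ and $\mathbb E[X;a]=T_c(M_a^\circ)$. Suppose also that, conditionally on $\star$, there is a standard Gaussian vector $z$ with*

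$$\mathbb P(\star)\,\mathbb E[X\mid\star,z]=B+\Lambda(zz^*)$$

*for a fixed matrix $B$ and linear map $\Lambda$. Then $M$ is $c$-simulable under either of the following conditions.*

*(a) Some feasible family satisfies $\Lambda(H_a)=-cn(\rho_a-\bar\rho)$.*

*(b) For some $w>0$ and $\varepsilon<1$, all Hermitian $Y$ satisfy $\|\Lambda(Y)-wY\|_1\le\varepsilon w\|Y\|_1$. Moreover, $\|\rho_a-\rho_a'\|_1\le\delta$ for some density matrices $\rho_a'\preceq I/2$, and*

$$\frac{cn}w\Big(\frac45+\frac{3\varepsilon}{1-\varepsilon}+3\delta\Big)\le1. \tag{5}$$

*Proof.* (a) Convex order gives $\mathbb EX=I=T_c(I)$. Hence $\mathbb P(\star)=n/d$ and $B+\Lambda(I)=T_c(n\bar\rho)$. Relabel $\star$ by applying the classifier of the feasible family to $z$. Label $a$ gains probability $\operatorname{tr}M_a^\star/d$ and moment

$$\omega_a\big[T_c(n\bar\rho)+\Lambda(H_a)\big]=T_c(M_a^\star).$$

Now apply Lemma A.1.

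(b) A Neumann series gives $w\Lambda^{-1}(\rho_a)=\rho_a'+Q_a$ with $\|Q_a\|_1\le\delta+\varepsilon/(1-\varepsilon)$. By (5), the family

$$H_a=-\frac{cn}w\big[(\rho'_a-\bar\rho')+(Q_a-\bar Q)\big]$$

is a convex combination of zero and families from Lemmas A.3 and A.4. It satisfies (a). ∎

## B Proof of Theorem 3.2

### B.1 Simulating the Rank-One Parts

Fix $1\le j\le d-1$, and set

$$p=\frac jd,\qquad\alpha=\frac{1-jc}{1-p},\qquad\beta=\frac{1-p(1+c)}{1-p}.$$

Equation (2) says that $\alpha^{j-1}\beta^{d-j}=1-p$. On $[\frac1d,\frac1{d-1}]$ we have $0\le\beta\le\alpha\le1$, and the left side is strictly decreasing in $c$.

At $c=1/d$ we have $\alpha=1$, and Bernoulli's inequality gives $\beta^{d-j}\ge1-p$. At $c=1/(d-1)$, the left side is

$$\Big(1-\frac j{(d-1)(d-j)}\Big)^{d-1}\le e^{-j/(d-j)}<1-p.$$

Thus $c_j$ exists and is unique. Direct substitution gives $c_{d-1}=1/d$.

From now on let $c=c_j$. For a rank-$j$ projection $P$, define

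$$\Sigma=\alpha P+\beta(I-P),\qquad K=\frac{\Sigma^{-1}-I}{j},\qquad\ell(g)=g^*Kg.$$

On $\operatorname{ran}P$, the matrix $K$ has eigenvalue $\nu$ with $1+j\nu=1/\alpha$. For $j\le d-2$, the bound $c\le1/(d-1)$ gives

$$(1-p)\beta\ge\frac{d-j-1}{d-1},\qquad j\|K\|=\frac1\beta-1\le\frac j{d(d-j-1)}. \tag{6}$$

Let $u\in\operatorname{ran}P$ be a unit vector, and let $\tau$ be an independent exponential with mean $1/j$. Put $X_u=g_ug_u^*+\tau P$. Call the draw *accepted* if $\tau<\ell(g_u)$, and *rejected* otherwise.

**Lemma B.1.** *Acceptance has probability $p$, and $\mathbb E[X_u\mid\text{accepted}]=d\,T_c(uu^*)$. Given rejection, $g_u$ is Gaussian with covariance $\Sigma-\alpha uu^*$, and $\tau-\ell(g_u)$ is an independent exponential with mean $1/j$.*

*Proof.* Rejection has probability $\mathbb Ee^{-j\ell(g_u)}=\alpha^{j-1}\beta^{d-j}=1-p$. Its conditional law follows by tilting the Gaussian density and using the memoryless property. Subtracting the rejected moment from $\mathbb EX_u$ gives

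$$\mathbb E[X_u;\text{accepted}]=pcd\,(P-uu^*)+p(1+c)(I-P)+sP,$$

where

$$js=1-(1-p)\big[1+(j-1)(1-\alpha)+(d-j)(1-\beta)\big].$$

Since $(1-p)(1-\alpha)=p(cd-1)$ and $(1-p)(1-\beta)=pc$, we get $s=p(1+c-cd)$. The accepted moment is therefore $p[(1+c)I-cd\,uu^*]$. ∎

Given a decomposition $P=\sum_um_uuu^*$, we use two models.

- **Model I.** Draw $u$ with probability $m_u/j$ and set $X=X_u$.
- **Model II.** Do the same, but on rejection replace $X_u$ by $hh^*+\ell(h)P$, where $h$ is Gaussian with covariance $\Sigma$.

They satisfy $X\prec gg^*$ by (4) and (3), respectively. In both, drawing and accepting $u$ has probability $m_u/d$ and contributes the moment $T_c(m_uuu^*)$.

In Model II, write $h=\sqrt\beta\,z+z'$ with $z$ standard Gaussian and $z'$ an independent centered Gaussian. On accepted draws, let $z$ be an independent standard Gaussian. If every rejected draw has label $\star$, the map in Lemma A.5 is

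$$\Lambda(Y)=w\big(Y+\operatorname{tr}(KY)P\big),\qquad w=(1-p)\beta. \tag{7}$$

### B.2 The Extremal Measurement

Let $P=\sum_{i\le j}e_ie_i^*$. Define $M^{(j)}$ by $M_i=e_ie_i^*$ for $1\le i\le j$ and $M_0=I-P$. Put $x_i=|e_i^*g|^2$. Consider the classifier that selects the smallest of the scores

$$\alpha\ell(g),\ x_1,\ \dots,\ x_j .$$

Given that $i$ minimizes $x_1,\dots,x_j$, their minimum $\tau$ is exponential with mean $1/j$. The excesses $x_l-\tau$ for $l\le j$, $l\ne i$, are independent unit exponentials, independent of $\tau$. So the diagonal of $gg^*$ has the law of the diagonal of $X_{e_i}$.

The condition $\tau<\alpha\ell(g)$ is equivalent to $\tau<\ell(g)-j\nu\tau$, which is acceptance under this identification. Off-diagonal moments vanish by phase symmetry. By Lemma B.1, the classifier satisfies (1) at $c_j$ for $i\ge1$, and hence also for the remaining outcome.

**Optimality.** Set $Z_0=\alpha K$ and $Z_i=e_ie_i^*$. If $M^{(j)}$ is $c'$-simulable, then

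$$V(c'):=\sum_a\operatorname{tr}\big(Z_aT_{c'}(M_a)\big)\ge\mathbb E\min_ag^*Z_ag.$$

Ties have probability zero, so equality holds only for the classifier above. Thus equality holds at $c'=c_j$, while the inequality is strict for the constant classifier at $c'=0$. Since $V$ is affine, it follows that $c'\le c_j$.

**Strict monotonicity.** Let $j\le d-2$. Merging outcomes $0$ and $j+1$ of $M^{(j+1)}$ shows that $c_{j+1}\le c_j$. If equality held, the merged classifier would agree almost surely with the one for $M^{(j)}$.

The classifier for $M^{(j)}$ outputs $1$ on a part of $\{x_{j+1}<x_1\}$ of positive probability, as one sees by taking $x_d$ large. The merged classifier never does. This proves part 2.

### B.3 Arbitrary Projective Measurements

Every projective measurement is a merging of a basis measurement, so B.2 settles $k=d$. Let $k<d$, and suppose $M$ has exactly $j$ effects of rank one. Then $j\le k-1$. The other nonzero effects have rank at least two and total rank $n=d-j$. Use them as the parts $M_a^\star$.

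We claim that $-\kappa(\rho_a-\bar\rho)$ is feasible for $0\le\kappa\le n/(n-1)$.

- If there is only one such effect, the family is zero.
- If $n\ge5$, apply Lemma A.3.
- Otherwise there are two orthogonal planes. Select the plane with the smaller squared projection. That minimum has mean $\int_0^\infty(1+t)^2e^{-2t}dt=5/4$, which gives $\kappa=3/2\ge4/3$.

If $j=0$, the claim gives (1) directly with $c=1/(d-1)$.

If $j\ge1$, use Model II with the rank-one effects as the decomposition of $P$. By (6), $\kappa=c_jn/w\le n/(n-1)$. The matrices $H_a=-\kappa(\rho_a-\bar\rho)$ are traceless and supported on $\operatorname{ran}(I-P)$, so $\operatorname{tr}KH_a=0$. By (7) and Lemma A.5(a), $M$ is $c_j$-simulable.

In both cases $M$ is $c_{k-1}$-simulable. Together with B.2, this proves part 1.

### B.4 Arbitrary POVMs

Set $j=k-1$ and $c=c_j$. Let $u_a$ be a unit top eigenvector of $M_a$, and write

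$$M_a=\mu_au_au_a^*+M_a',\qquad\mu_a=\big(2\|M_a\|-\operatorname{tr}M_a\big)_+\le1.$$

Then $0\preceq M'_a\preceq\frac12(\operatorname{tr}M_a')I$.

**Case 1: $d\ge6k$.** Some effect has trace at least two, so at most $j$ of the $\mu_a$ are nonzero. Hence $N=\sum_a\mu_au_au_a^*\preceq P$ for a rank-$j$ projection $P$. Complete this sum to a decomposition of $P$ using the eigenvectors of $P-N$, which we call *auxiliary*.

Use Model II. Give label $a$ to accepted draws of $u_a$, and label $\star$ to everything else. Then $M_a^\star=M_a'$. By (6) and (7), the parameters in Lemma A.5(b) satisfy

$$\delta=0,\qquad\frac{cn}w\le\frac d{d-k}\le\frac65,\qquad\varepsilon\le\frac{k-1}{d(d-k)}\le\frac1{120}.$$

Since $\frac65(\frac45+\frac3{119})<1$, condition (5) holds.

**Case 2: $k+400\le d<6k$.** Here $j\ge80$. Put $t_a=\operatorname{tr}M'_a$, $t=\sum_at_a\ge d-k$, and $\theta_a=t_a/t$.

Draw an excluded index $e$ with probability $\theta_e$. Complete $N_e=\sum_{a\ne e}\mu_au_au_a^*$ to a rank-$j$ projection as in Case 1, and use Model I. Give label $a$ to accepted draws of $u_a$ for $a\neq e$, and label $\star$ to everything else. The mixture over $e$ still satisfies $X\prec gg^*$. Moreover,

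$$M_a^\star=M_a'+\theta_a\mu_au_au_a^*,\qquad n=d-\sum_e\theta_e\operatorname{tr}N_e\ge d-k+1.$$

Taking $\rho_a'=M_a'/t_a$ gives $\delta\le2/t\le1/200$.

On auxiliary draws, take $z=g$. On the other rejected draws, Lemma B.1 lets us write $g_u=\sqrt\beta\,z_u+z'$, with $z$ standard and $z'$ an independent centered Gaussian. With $Y_u=(I-uu^*)Y(I-uu^*)$, we obtain

$$\Lambda(Y)=\sum_e\theta_e\sum_uw_u\big[Y_u+\chi_u\operatorname{tr}(KY_u)P\big].$$

Here $P$, $K$ and the decomposition depend on $e$. Auxiliary vectors have $w_u=m_u/j$ and $\chi_u=0$. The other vectors have $w_u=(1-p)\beta m_u/j$ and $\chi_u=1$. The total weight is

$$w=\sum_e\theta_e\sum_uw_u=1-(1+c)\frac{d-n}d\ge\frac{n-1}{d-1}.$$

Hence $cn/w\le n/(n-1)\le401/400$.

For each $e$, the matrix $S=\sum_uw_uuu^*$ satisfies $S\preceq I/j$. Therefore

$$\Big\|\sum_uw_u(Y_u-Y)\Big\|_1\le\|SY+YS\|_1+\sum_uw_u|u^*Yu|\le\frac3j\|Y\|_1.$$

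Using (6) and $d-1\le6j+4$, we find

$$\varepsilon\le\frac3{jw}+j\|K\|\le\frac{3(d-1)/j+1}{d-k}\le\frac1{20}.$$

Since $\frac{401}{400}(\frac45+\frac3{19}+\frac3{200})<1$, condition (5) holds again.

In both cases every $k$-outcome POVM is $c_{k-1}$-simulable. The matching upper bound is B.2, so part 3 follows. ∎

## C Proof of Theorem 3.1

Every two-outcome POVM is a mixture of projective ones. Solving (2) for $j=1$ and applying Theorem 3.2(1) gives the Werner formula. It remains to treat isotropic states and projections $P$ of rank $1\le r\le d/2$.

### C.1 The Moment Profile of the Projection Classifier

Put $r'=d-r$ and $p=r/d$. The variable $B=\|Pg\|^2/\|g\|^2$ has the $\mathrm{Beta}(r,r')$ density $\varphi$. Define

$$J(t)=\mathbb E[dB-r;\ B>q],\qquad\text{where }\mathbb P(B>q)=t.$$

At $t=p$, the rule $f=\mathbf 1\{B>q\}$ has an isotropic second moment on each of $\operatorname{ran}P$ and its complement. It satisfies (1) with $c=-\eta_r$, where

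$$d\,\eta_r=\frac{J(p)}{p(1-p)}.$$

Among rules on the sphere with mean $p$, this threshold rule maximizes $\mathbb E[fB]$. So $\eta_r$ is the exact threshold for rank $r$, as in [NG20].

For $r=1$, integration gives $J(t)=(d-1)t(1-t^{1/(d-1)})$, so $\eta_1=1-d^{-1/(d-1)}$.

**Lemma C.1.** *Suppose $0<A\le r'$, $0<\gamma\le r$, and*

$$d\gamma(A+\gamma)\le\Big(\sqrt{(r+A)(r'+\gamma)}+\sqrt{(r-\gamma)(r'-A)}\Big)^2. \tag{8}$$

*Then $J(t)\ge At(1-t^{\gamma/A})$ on $[0,1]$.*

*Proof.* The identity $(q(1-q)\varphi)'=(r-dq)\varphi$ gives $J=q(1-q)\varphi(q)$. Differentiating in $t$ gives $J'=dq-r$ and $J''=-d/\varphi(q)$. Thus

$$-d\,JJ''=(r+J')(r'-J').$$

Let $U=At(1-s)$ with $s=t^{\gamma/A}$. Then $U'=A(1-s)-\gamma s$ and $-UU''=\gamma(A+\gamma)s(1-s)$. By Cauchy–Schwarz and (8),

$$(r+U')(r'-U')=\big[(r+A)(1-s)+(r-\gamma)s\big]\big[(r'+\gamma)s+(r'-A)(1-s)\big]\ge-d\,UU''.$$

Both $U$ and $J$ vanish at the endpoints. At a positive interior maximum of $U-J$, we would have $U>J>0$, $U'=J'$ and $-U''\ge-J''>0$. This contradicts the two displayed relations. ∎

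### C.2 Final Result

Let $d>10^5$ and $L=\log d>11.5$. We have

$$-\log(1-L/d)\ge \frac Ld+\frac{L^2}{2d^2}>\frac L{d-1},$$

so $d\eta_1<L$. It suffices to prove $d\eta_r\ge L$ for $2\le r\le d/2$.

**Large ranks: $r\ge2L^2$.** Take $A=\gamma=\sqrt{rr'/d}$. The right side of (8) is at least $2rr'+2A^2$, and the left side is $2rr'$. Lemma C.1 gives $d\eta_r\ge A\ge\sqrt{r/2}\ge L$.

**Small ranks: $2\le r<2L^2$.** Take

$$A=L^2,\qquad\gamma=1+\tfrac53x,\qquad x=\frac{\sqrt{r-1}}L\in\big[1/L,\sqrt2\big].$$

Then $r-\gamma\ge0.85L^2x^2$ and $A+\gamma\le1.026L^2$. Since $r'-A\ge d-3L^2$, condition (8) follows from

$$\sqrt\gamma\le\Big(1-\frac{3L^2}d\Big)\Big(1+\sqrt{\frac{r-\gamma}{A+\gamma}}\Big).$$

For $d>10^5$ we have $3L^2/d\le0.046/L\le\min\{0.004,\,0.046x\}$. The right side is therefore at least

$$1-0.046x+0.996\cdot0.91x\ge1+\tfrac56x\ge\sqrt\gamma,$$

so (8) holds.

Next we show that

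$$\gamma\log(1/p)=L-\log r+\tfrac53\sqrt{r-1}\,\Big(1-\frac{\log r}L\Big)\ge L+0.6. \tag{9}$$

The function $\xi(r)=\frac53\sqrt{r-1}/(\log r+0.6)$ increases for $r\ge2$, because $\log r+0.6+2/r>2$. Also $\log r\le\log(2L^2)\le L/2$. This gives the following lower bounds.

| Range of $r$ | $\xi(r)$ | $1-(\log r)/L$ |
|---|---|---|
| $[2,10]$ | $1.28$ | $0.79$ |
| $[10,100]$ | $1.72$ | $0.59$ |
| $[100,2L^2)$ | $3$ | $0.5$ |

The product in each row exceeds one, which proves (9). Finally, Lemma C.1 yields

$$d\eta_r\ge\frac{J(p)}p\ge L^2\big(1-e^{-(L+0.6)/L^2}\big)\ge L+0.6-\tfrac12\Big(1+\frac{0.6}L\Big)^2>L.$$

Hence $\eta_r>\eta_1$ for all $2\le r\le d/2$, and $R_2(S^d)=1-d^{-1/(d-1)}$. ∎
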